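\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\biboptions{numbers,sort&compress}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\SK}{\mathcal{S}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\begin{frontmatter}

\title{On the optimality of one-sided symmetric-part and Tau preconditioning for nonsymmetric Toeplitz systems with application to non-local evolutionary equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
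When a real Toeplitz matrix with a sectorial generating function is preconditioned on both sides by its symmetric part, GMRES converges at a rate independent of the size $n$. We ask whether the same holds for the one-sided Euclidean GMRES used in practice. For one-level matrices, we show that the worst-case iteration count is $o(n)$ and that this cannot be improved, however narrow the sector. We then consider the all-at-once L1 discretization, with $N$ uniform time steps, of an evolutionary equation of order $\alpha\in(0,1)$. The preconditioner is the symmetric part or the Tau matrix of Huang, Hon, Chou and Lei. On a fixed spatial grid, and uniformly in the grid for the constant Laplacian, the worst-case count is bounded if $\alpha<1/2$ and has exact order $\log N$ if $\alpha\ge1/2$. In the maximum norm there is an obstruction for every $\alpha$. Fix the spatial grid, take zero initial data and initial guess, and let the source have bounded variation in time and produce a final state bounded away from zero. Then no vector in the first $c\log N$ Krylov subspaces approximates the solution. Nevertheless, left preconditioned GMRES with a fixed tolerance stops after boundedly many steps, and the final state it returns tends to zero as $N\to\infty$.
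\end{abstract}
\end{frontmatter}

\section{Introduction}

Preconditioning a nonsymmetric matrix $A$ by its symmetric part $\HH(A)=(A+A^\top)/2$ goes back to Concus and Golub \cite{CG} and Widlund \cite{Widlund}. Pestana \cite{Pestana} used this preconditioner for symmetrized Toeplitz systems. Huang, Hon, Chou and Lei \cite{HHCL} combined it directly with the generalized minimal residual (GMRES) method. They also replaced it by a Tau matrix $P$ for the all-at-once systems of non-local evolutionary equations, and proved that GMRES for $P^{-1/2}AP^{-1/2}$ converges at a mesh-independent rate.

The system that is actually solved has the matrix $P^{-1}A$. Its residuals $r_k$ are linked to the two-sided residuals $\hat r_k$ by
\[
\|r_k\|\le\lambda_{\min}(P)^{-1/2}\|\hat r_k\|,
\]
and mesh independence of the one-sided method is inferred from this in \cite{HHCL}. Similar comparisons are used for other preconditioners in \cite{LDH,LN,SZGS}. The inequality is correct, but it gives no uniform bound for the relative residual $\|r_k\|/\|r_0\|$, the true residual or the maximum error. We ask whether a bounded number of steps makes these quantities small.

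It is known that the norm matters. Matalon and Spillane \cite{MS} construct matrices and preconditioners with prescribed left and right convergence curves, and they observe a large difference between the two sides for the symmetric part of a test matrix. For discretized operators, Euclidean bounds obtained by comparing norms retain a mesh-dependent factor \cite{SS,NCL}. Manteuffel and Parter \cite{MP} showed that Euclidean condition numbers of preconditioned elliptic problems depend on matching boundary conditions. This is the idea closest to ours, but a large condition number does not force slow GMRES convergence. To our knowledge, the relative residual of the one-sided methods of \cite{HHCL} has been bounded neither uniformly from above nor from below.

In this work, we determine the order of the worst-case iteration count. For general one-level sectorial generating functions it is $o(n)$, and any $o(n)$ number of steps can pass with asymptotically no progress. For the all-at-once systems on a fixed spatial grid, it is bounded in the number $N$ of time steps exactly when the order $\alpha$ is below $1/2$, and it is $\Theta(\log N)$ otherwise. The lower bound comes from an inverse inequality on Krylov subspaces. For sources of bounded variation with a nonzero final state, it shows that the first $c\log N$ subspaces inherit from the preconditioner a zero boundary value at the final time. This holds for every $\alpha\in(0,1)$, for $\HH(A)$ itself, and for every preconditioner that is spectrally equivalent to $\HH(A)$ and block diagonalized by the type-I sine transform in time.

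Section \ref{sec:pre} collects notation and known tools. Section \ref{sec:ideal} treats general Toeplitz systems. Section \ref{sec:pde} describes the evolutionary problem, and Section \ref{sec:main} contains the main results on it. Conclusions are drawn in Section \ref{sec:con}.

\section{Preliminary}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\SK(Z)=(Z-Z^\top)/2$. The positive constants $c$ and $C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\subsection{Toeplitz and Tau matrices}

For $f\in L^1([-\pi,\pi])$, the $(i,j)$ entry of $T_n[f]$ is the $(i-j)$-th Fourier coefficient of $f$. Let $[t_{|i-j|}]$ be a symmetric Toeplitz matrix of order $N$, and put $t_l=0$ for $l\ge N$. Its Tau approximation, denoted by $\tau(\cdot)$, has the entries
\begin{equation}\label{eq:tau}
t_{|i-j|}-t_{i+j}-t_{2N+2-i-j},\qquad 1\le i,j\le N.
\end{equation}
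With $\phi_m=m\pi/(N+1)$, its eigenvalues are $t_0+2\sum_{l\ge1}t_l\cos l\phi_m$. The orthonormal eigenvectors are $\mathbf s_m=\sqrt{2/(N+1)}\,(\sin j\phi_m)_{j=1}^N$. Put $\xi(\phi)=2|\sin(\phi/2)|$. The matrix $L=\operatorname{tridiag}(-1,2,-1)$ satisfies $L\mathbf s_m=\xi(\phi_m)^2\mathbf s_m$.

\subsection{Worst-case GMRES}

Unless stated otherwise, GMRES is run without restarts, in exact arithmetic, from the zero vector. Its worst relative residual after $k$ steps for a real matrix $Z$ is
\[
\Psi_k(Z)=\max_{\|r\|=1}\ \min_{\deg p\le k,\ p(0)=1}\|p(Z)r\|,
\]
where $r$ and $p$ are real.

\begin{lemma}\label{lem:gmres}
{\bf(i)} $\Psi_{k+l}(Z)\le\Psi_k(Z)\Psi_l(Z)$ and $\Psi_k(Z^\top)=\Psi_k(Z)$.

{\bf(ii)} Let $P$ be symmetric positive definite (SPD) and $\hat Z=P^{-1/2}AP^{-1/2}$. Suppose that $\HH(\hat Z)\succeq m_0I$ and $\|\hat Z\|\le m_1$, where $0<m_0\le1\le m_1$. Put $\omega=m_0/m_1^2$ and $\rho_0=(1-m_0^2/m_1^2)^{1/2}$. Then $\|I-\omega\hat Z\|\le\rho_0$, and both $\Psi_k(P^{-1}A)$ and $\Psi_k(AP^{-1})$ are at most $\cond(P)^{1/2}\rho_0^k$.
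\end{lemma}
\begin{proof}
The first inequality follows by restarting. The equality is known \cite{FLT}. Indeed, the orthogonality of GMRES residuals gives $r_0^\top p(Z^\top)r_k=\|r_k\|^2$ for every $p$ as above, so $\|p(Z^\top)r_k\|/\|r_k\|\ge\|r_k\|/\|r_0\|$. For (ii), expand $\|(I-\omega\hat Z)v\|^2$ and use $p(z)=(1-\omega z)^k$.
\end{proof}

\subsection{Tools from analysis}

\begin{lemma}\label{lem:tools}
{\bf(i)} \cite{Kato} If $D$ is real and nonsingular, $\HH(D)\succeq0$ and $0<\alpha<1/2$, then $\|\SK(D^\alpha)v\|\le\tan(\alpha\pi/2)\|\HH(D^\alpha)v\|$ for all $v$.

{\bf(ii)} \cite{HP} If $E$ is an isometry, $X\succeq0$ is a bounded operator and $\psi$ is continuous and operator concave on $[0,\infty)$, then $E^*\psi(X)E\preceq\psi(E^*XE)$. The functions $x^s$, $0\le s\le1$, are operator concave.

{\bf(iii)} \cite{HMW} For $|s|<1/2$, the projection of a Fourier series onto its nonnegative frequencies is bounded in $L^2([-\pi,\pi],|\phi|^{2s}d\phi)$.

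{\bf(iv)} \cite{Erdelyi} If a trigonometric polynomial of degree at most $n$ is bounded by $1$ outside a set of measure $s\le\pi/2$, then it is bounded everywhere by $e^{Cns}$, where $C$ is absolute.
\end{lemma}

\begin{lemma}\label{lem:opuc}
Let $1>\delta_0\ge\delta_1\ge\cdots\to0$ and $s_n=\sum_{j<n}\delta_j$. There is an even, almost everywhere positive weight $w\in L^1$ whose monic orthogonal polynomials $\Phi_n$ on the unit circle are real and satisfy, with $\Phi_n^*(z)=z^n\Phi_n(1/z)$,
\[
\Phi_n(1)=\prod_{j<n}(1+\delta_j),\qquad |\Phi_n(z)|\le|\Phi_n^*(z)|\le e^{|z|s_n}\quad(|z|\le1).
\]
\end{lemma}
\begin{proof}
By Verblunsky's theorem \cite{Simon}, there is a symmetric probability measure $\nu$ with $\Phi_{n+1}=z\Phi_n+\delta_n\Phi_n^*$, and hence $\Phi_{n+1}^*=\Phi_n^*+\delta_nz\Phi_n$. The zeros of $\Phi_n$ lie in the open unit disc, so $|\Phi_n|\le|\Phi_n^*|$ on the closed disc. The displayed formulas follow by induction.

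The recursion coefficients have bounded variation and tend to zero. By the theorem of Peherstorfer and Steinbauer \cite{PS} (see \cite[Section 1]{Lukic}), $\nu$ is therefore absolutely continuous, with a positive continuous density, away from $z=1$. Bessel's inequality gives $\nu(\{1\})\sum_n\Phi_n(1)^2\le1$, so there is no mass at $1$.
\end{proof}

\section{The ideal preconditioner for general Toeplitz systems}\label{sec:ideal}

Call $f\in L^1([-\pi,\pi])$ \emph{$\epsilon$-sectorial} if its Fourier coefficients are real and, almost everywhere, $\re f>0$ and $|\im f|\le\epsilon\re f$. Let $A_n=T_n[f]$ and $H_n=\HH(A_n)=T_n[\re f]$. The eigenvalues of $H_n^{-1}A_n$ lie on the segment $1+\ii[-\epsilon,\epsilon]$, and Lemma \ref{lem:gmres}(ii) applies with $m_0=1$ and $m_1^2=1+\epsilon^2$. This gives the two-sided rate of \cite[Theorem 3.1]{HHCL}. The one-sided behavior is very different.

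\begin{theorem}\label{thm:general}
Let $\epsilon>0$.

{\bf(i)} For every $\epsilon$-sectorial $f$, there are integers $k_n=o(n)$ with $\Psi_{k_n}(H_n^{-1}A_n)\to0$.

{\bf(ii)} For all positive integers $k_n=o(n)$, there is an $\epsilon$-sectorial $f$ with $\Psi_{k_n}(H_n^{-1}A_n)\to1$.

Both statements also hold for $A_nH_n^{-1}$.
\end{theorem}
\begin{proof}
Reversing the order of the unknowns turns $(H_n^{-1}A_n)^\top$ into $A_nH_n^{-1}$, so the last sentence follows from Lemma \ref{lem:gmres}(i). We identify vectors with polynomials of degree less than $n$.

(i) Let $w=\re f$ and $\int|v|^2w\,d\phi=1$. Given $s\le\pi/2$, choose $c_s>0$ such that $w\ge c_s$ outside a set of measure $s/2$. By Chebyshev's inequality, $|v|^2\le2/(sc_s)$ outside a set of measure $s$. Lemma \ref{lem:tools}(iv) gives $\|v\|^2\le2e^{Cns}/(sc_s)$. Since $s$ is arbitrary and $\|H_n\|\le Cn$, we have $\log\cond(H_n)=o(n)$. Now apply Lemma \ref{lem:gmres}(ii).

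(ii) Take $w$ from Lemma \ref{lem:opuc} with
\[
\delta_j=\min\Big\{\tfrac12,\ \sup_{m>j}\sqrt{(k_m+\log m)/m}\Big\}.
\]
For large $n$ we have $s_n\ge\sqrt{n(k_n+\log n)}$, and so
\begin{equation}\label{eq:sn}
k_n+\log n=o(s_n).
\end{equation}
Let $t(z)=1+\epsilon(z-z^{-1})/2$ and
\[
f(\phi)=w(\phi)t(e^{\ii\phi})=w(\phi)(1+\ii\epsilon\sin\phi).
\]
This function is $\epsilon$-sectorial. The zeros of $t$ are a number $\zeta\in(0,1)$ and $-1/\zeta$. The matrix $K=H_n^{-1}A_n$ multiplies by $t$ and then projects orthogonally, in $L^2(w)$, onto the polynomials of degree less than $n$.

Write $k=k_n$, assume $2k\le n$, and take the initial residual $v=K^{-1}z^k$. For $1\le j\le k$, the vector $K^jv=t^{j-1}z^k$ is a polynomial of degree less than $2k$. Thus $k$ steps of GMRES can change only the part $v'$ of $v$ formed by its first $2k$ coefficients. It suffices to show that $\|v'\|/\|v\|\to0$.

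The function $tv-z^k$ lies in the span of $z^{-1},\dots,z^n$ and is orthogonal to $1,\dots,z^{n-1}$. Such functions are spanned by $\Phi_n$ and $z^{-1}\Phi_n^*$. Hence there are real $\beta_1,\beta_2$ with
\begin{equation}\label{eq:v}
z\,t(z)v(z)=z^{k+1}+F(z),\qquad F=\beta_1z\Phi_n+\beta_2\Phi_n^*.
\end{equation}
Put $\beta=|\beta_1|+|\beta_2|$. For $|z|\le\zeta$ we have $|F(z)|\le\beta e^{\zeta s_n}$, and setting $z=\zeta$ in \eqref{eq:v} gives
\begin{equation}\label{eq:beta}
\zeta^{k+1}\le\beta e^{\zeta s_n}.
\end{equation}
Therefore $|v(z)|\le C\beta e^{\zeta s_n}$ on $|z|=\zeta/2$. Parseval's identity on this circle and \eqref{eq:sn} yield
\[
\|v'\|\le C(2/\zeta)^{2k}\beta e^{\zeta s_n}=\beta e^{(\zeta+o(1))s_n}.
\]

Next, $d=\Phi_n'(1)/\Phi_n(1)\ge n/2$, because the zeros of $\Phi_n$ lie in the unit disc. A direct calculation gives
\begin{align*}
F(1)&=(\beta_1+\beta_2)\Phi_n(1),\\
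2F'(1)-(n+1)F(1)&=(\beta_1-\beta_2)(2d-n+1)\Phi_n(1).
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:v},
\[
\beta\Phi_n(1)\le Cn^{3/2}\|F\|\le Cn^{3/2}(1+\|v\|).
\]
Since $\delta_j\to0$, we have $\Phi_n(1)=e^{(1-o(1))s_n}$. By \eqref{eq:sn} and \eqref{eq:beta}, $1\le\beta e^{(\zeta+o(1))s_n}$. Hence $\|v\|\ge\beta e^{(1-o(1))s_n}$, and $\|v'\|/\|v\|\to0$.
\end{proof}

A sector condition alone thus gives no useful bound for the one-sided method. We now turn to the application in \cite{HHCL}, where more structure is available.

\section{Application to non-local evolutionary equations}\label{sec:pde}

\subsection{All-at-once system}

Consider $\partial_t^\alpha u=\mathcal Lu+f$ on $(0,T]$, with a Caputo derivative of order $\alpha\in(0,1)$ and zero initial and boundary data. Let $G\in\mathbb R^{J\times J}$ discretize $-\mathcal L$. The L1 scheme with $N\ge2$ uniform steps gives
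\begin{equation}\label{eq:A}
Au=\ff,\qquad A=G\otimes I_N+I_J\otimes\kappa B,\qquad \kappa=\eta N^\alpha,\quad\eta=\frac{T^{-\alpha}}{\Gamma(2-\alpha)}.
\end{equation}
Here $B=T_N[g]$ and $g(\phi)=\sum_{l\ge0}b_le^{\ii l\phi}$. With $a_l=(l+1)^{1-\alpha}-l^{1-\alpha}$, the coefficients are $b_0=1$ and $b_l=a_l-a_{l-1}<0$ for $l\ge1$. They satisfy $|b_l|\le Cl^{-1-\alpha}$ and
\begin{equation}\label{eq:tail}
\sum_{l\ge1}|b_l|=1,\qquad \sum_{l\ge N}|b_l|=a_{N-1}\le\frac1N\sum_{l<N}a_l=N^{-\alpha}.
\end{equation}
In particular, $\sum b_lz^l$ has positive real part in the open unit disc. From now on,
\[
\epsilon=\tan(\alpha\pi/2),\qquad\gamma=\Gamma(2-\alpha)\cos(\alpha\pi/2).
\]

\begin{lemma}\label{lem:symbol}
We have $\gamma\xi^\alpha\le\re g\le C\xi^\alpha$ and $|\im g|\le\epsilon\gamma\xi^\alpha$.
\end{lemma}
\begin{proof}
It suffices to take $0<\phi\le\pi$. The proof of \cite[Lemma 5.1]{HHCL} shows that
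\begin{align*}
\re g&=\gamma\xi^2\sum_{m\in\mathbb Z}|\phi+2\pi m|^{\alpha-2},\\
-\im g&=\epsilon\gamma\xi^2\big(\phi^{\alpha-2}-(2\pi-\phi)^{\alpha-2}+(2\pi+\phi)^{\alpha-2}-\cdots\big).
\end{align*}
The upper bound on $\re g$ is immediate. The lower bound follows from $\xi^2\sum_m(\phi+2\pi m)^{-2}=1$ and $|\phi+2\pi m|\ge\xi$. The alternating series lies between $0$ and $\phi^{\alpha-2}\le\xi^{\alpha-2}$.
\end{proof}

\subsection{The preconditioners}

The ideal and the practical preconditioner of \cite{HHCL} are
\[
\hat P=\HH(A),\qquad P_\tau=\tilde P\otimes I_N+I_J\otimes\kappa\,\tau(\HH(B)).
\]
We use the hypotheses of that paper in matrix form.

\begin{assumption}\label{as:space}
The matrix $\tilde P$ is SPD. For positive constants $\check c,\check a,\hat a,\mu$ independent of the mesh, $\tilde P\succeq\check cI$, $\check a\tilde P\preceq\HH(G)\preceq\hat a\tilde P$, and $|y^*\SK(G)y|\le\mu\,y^*\HH(G)y$ for all $y\in\mathbb C^J$.
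\end{assumption}

This assumption is in force throughout. It covers the Laplacian, Riesz and Riemann--Liouville operators considered in \cite{HHCL}. For the constant Laplacian one takes $\tilde P=G$.

Our lower bounds apply to a larger class. Call $P$ \emph{admissible} if $P=\hat P$, or if
\begin{equation}\label{eq:adm}
P=\sum_{m=1}^NP_m\otimes\mathbf s_m\mathbf s_m^\top,\qquad C_0^{-1}\HH(A)\preceq P\preceq C_0\HH(A),
\end{equation}
with SPD blocks $P_m$ and $C_0$ independent of $N$. By \cite[Lemma 5.7]{HHCL}, $P_\tau$ satisfies \eqref{eq:adm} with $C_0$ depending only on $\check a$ and $\hat a$.

Assumption \ref{as:space} and Lemma \ref{lem:symbol} give $|y^*\SK(A)y|\le\max\{\mu,\epsilon\}\,y^*\HH(A)y$. Hence Lemma \ref{lem:gmres}(ii) applies to every admissible $P$, with $\omega$ and $\rho_0$ depending only on $\alpha,\mu,C_0$.

Let $Y$ reverse the order of the time levels. It commutes with every admissible $P$, because $\HH(B)$ is symmetric Toeplitz and each $\mathbf s_m$ is even or odd. If $A'$ is the matrix \eqref{eq:A} built from $G^\top$, then $\HH(A')=\HH(A)$ and
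\begin{equation}\label{eq:flip}
P^{-1}A=Y(A'P^{-1})^\top Y.
\end{equation}
By Lemma \ref{lem:gmres}(i), worst-case bounds need only be proved for right preconditioning.

\section{Main results}\label{sec:main}

We first prove the upper bound for $\alpha<1/2$. We then study the value of Krylov vectors at the final time, and deduce the lower bound for $\alpha\ge1/2$.

\subsection{Convergence analysis for $\alpha<1/2$}

\begin{lemma}\label{lem:BQ}
Let $v\in\mathbb R^N$.

{\bf(i)} If $Q=\HH(B)$ and $\alpha<1/2$, then $\|(B-Q)v\|\le\epsilon\|Qv\|$.

{\bf(ii)} If $Q=\tau(\HH(B))$, then $\|(B-Q)v\|\le\|(\epsilon Q+(1+\epsilon)N^{-\alpha}I)v\|$.
\end{lemma}
\begin{proof}
(i) By Lemma \ref{lem:symbol} and the Poisson formula, $\sum b_lz^l$ maps the unit disc into the sector $|\arg z|\le\alpha\pi/2$. Its power $1/\alpha$ is thus a bounded analytic function with nonnegative real part. Evaluate this function at the nilpotent shift matrix. We obtain a real triangular Toeplitz matrix $D$ with unit diagonal, $\HH(D)\succeq0$ and $D^\alpha=B$. Now apply Lemma \ref{lem:tools}(i).

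(ii) Let $g_N=\sum_{l<N}b_le^{\ii l\phi}$, so that $|g-g_N|\le N^{-\alpha}$ by \eqref{eq:tail}. Put $d_l=\frac12\operatorname{sgn}(l)b_{|l|}$ for $|l|<N$, and $d_l=0$ otherwise. Convolution with $d$ has the symbol $\ii\im g_N$. By \eqref{eq:tau},
\[
(B-Q)_{ij}=d_{i-j}+d_{i+j}+d_{2N+2-i-j}.
\]
Extend $v$ to a sequence $V$ with $V_0=V_{N+1}=0$ that is even about $0$ and odd about $N+1$. It has period $4N+4$, and $((B-Q)v)_i=(d*V)_i$ for $1\le i\le N$. The sequence $d*V$ is odd about $0$ and even about $N+1$. Thus each of these $N$ values occurs, up to sign, four times in a period.

The map $Ev=V/2$ is an isometry into $\mathbb R^{4N+4}$. It satisfies $E^\top L_cE=L$, where $L_c$ is the circulant with symbol $\xi^2$. The function $\psi(x)=(\epsilon\gamma x^{\alpha/2}+N^{-\alpha})^2$ is a positive combination of $1$, $x^{\alpha/2}$ and $x^\alpha$, so it is operator concave. Also $|\im g_N|^2\le\psi(\xi^2)$ by Lemma \ref{lem:symbol}. Lemma \ref{lem:tools}(ii) gives
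\[
\|(B-Q)v\|^2\le v^\top E^\top\psi(L_c)Ev\le v^\top\psi(L)v.
\]
Finally, $Q$ has the eigenvalues $\re g_N(\phi_m)\ge\gamma\xi(\phi_m)^\alpha-N^{-\alpha}$ and the same eigenvectors as $L$. Hence $\psi(L)\preceq(\epsilon Q+(1+\epsilon)N^{-\alpha}I)^2$.
\end{proof}

\begin{theorem}\label{thm:small}
Let $\alpha<1/2$ and $P\in\{\hat P,P_\tau\}$, where $\tilde P$ stands for $\HH(G)$ if $P=\hat P$. Let $Z$ be $P^{-1}A$ or $AP^{-1}$.

{\bf(i)} There are $C$ and $\rho<1$, depending only on $\alpha$, $T$ and the constants in Assumption \ref{as:space}, such that
\[
\Psi_k(Z)\le C(1+\|G-\tilde P\|)\rho^k.
\]

{\bf(ii)} Suppose that $G=\tilde P$. Then $\|I-Z\|\le\epsilon$ if $P=\hat P$, and
\[
\|I-Z\|\le\max\Big\{\epsilon,\frac{(1+\epsilon)\eta}{\lambda_{\min}(G)}\Big\}\quad\text{if }P=P_\tau.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:flip} we may take $Z=AP^{-1}$. With the appropriate $Q$ from Lemma \ref{lem:BQ},
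\[
A-P=(G-\tilde P)\otimes I+I\otimes\kappa(B-Q).
\]
The matrices $\tilde P\otimes I$ and $I\otimes\kappa Q$ commute and are SPD (for $Q$, use \eqref{eq:tail}). Let $\lambda$ and $x$ be their eigenvalues on a common eigenvector, so that $P$ has the eigenvalue $\lambda+x$. Part (ii) follows from Lemma \ref{lem:BQ} and
\[
\frac{\epsilon x}{x+\lambda}\le\epsilon,\qquad\frac{\epsilon x+(1+\epsilon)\eta}{x+\lambda}\le\max\Big\{\epsilon,\frac{(1+\epsilon)\eta}{\lambda}\Big\}.
\]

In general, the same lemma gives $\|(A-P)v\|\le\epsilon\|Pv\|+\Delta\|v\|$, where $\Delta=\|G-\tilde P\|+(1+\epsilon)\eta$. Let $r_j=(I-\omega Z)^jr_0$. By Lemma \ref{lem:gmres}(ii), $\|P^{-1}r_j\|\le\|P^{-1}\|\rho_0^j\|r_0\|$. Since $r_{j+1}=(1-\omega)r_j-\omega(A-P)P^{-1}r_j$, we get
\[
\|r_{j+1}\|\le\rho_1\|r_j\|+C\Delta\rho_0^j\|r_0\|,\qquad\rho_1=1-\omega(1-\epsilon)<1.
\]
This proves (i) for any $\rho$ with $\max\{\rho_0,\rho_1\}<\rho<1$.
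\end{proof}

\begin{remark}
The bound in (ii) applies to every single step, and hence to restarted GMRES. In \cite[Example 6.1]{HHCL} one has $T=1$, $G=\tilde P$ and $\lambda_{\min}(G)\ge16$. For $\alpha=0.2$ we obtain the one-sided factor $0.325$, whereas the two-sided factor in \cite[Theorem 5.1]{HHCL} is about $0.864$.
\end{remark}

\subsection{Krylov vectors at the final time}

Now let $\alpha\in(0,1)$ be arbitrary and let $P$ be admissible. We regard $v\in\mathbb R^{JN}$ as a sequence of time levels $v_1,\dots,v_N\in\mathbb R^J$, extended by zero to $\mathbb Z$. We write $|v_j|$ for the Euclidean norm of a level, and $\|v\|_\infty=\max_j|v_j|$.

\begin{assumption}\label{as:data}
There are $C_1,\delta>0$, independent of $N$, such that $\ff$ and $u=A^{-1}\ff$ satisfy
\[
|\ff_1|+\sum_{j=1}^{N-1}|\ff_{j+1}-\ff_j|\le C_1,\qquad|u_N|\ge\delta.
\]
\end{assumption}

The first condition holds for samples of any source of bounded variation in time. For example, if $x\in\mathbb R^J$ is a unit vector, then the following pair solves \eqref{eq:A} and satisfies the assumption:
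\begin{equation}\label{eq:example}
u_j=(j/N)x,\qquad\ff_j=(j/N)Gx+\eta(j/N)^{1-\alpha}x.
\end{equation}

From here on, constants may depend on $\alpha,T,C_0,C_1,\delta$, on the exponents used, and on upper bounds for $\|G\|$ and $\|\HH(G)^{-1}\|$. They never depend on $N$ or $k$. For a square summable sequence $V$ on $\mathbb Z$, put $\hat V(\phi)=\sum_jV_je^{\ii j\phi}$ and
\[
\|V\|_{(s)}^2=\frac1{2\pi N}\int_{-\pi}^{\pi}\wt\phi^{2s}|\hat V(\phi)|^2d\phi,\qquad\wt\phi=1+N\operatorname{dist}(\phi,2\pi\mathbb Z).
\]
Thus $\|V\|_{(0)}=N^{-1/2}\|V\|$ and $\wt{\phi+\phi'}\le\wt\phi\wt{\phi'}$. Let $R$ be multiplication by the indicator of $\{1,\dots,N\}$. For $\chi\in C_c^\infty(\mathbb R)$, let $(\chi V)_j=\chi(j/(N+1))V_j$. The next lemma contains discrete versions of standard facts on Sobolev spaces.

\begin{lemma}\label{lem:sob}
{\bf(i)} Multiplication by $\chi$ is bounded in every norm $\|\cdot\|_{(s)}$. Multiplication by the indicator of an interval or half-line is bounded if $|s|<1/2$.

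{\bf(ii)} We have $|V_j|\le C\sqrt{\log N}\,\|V\|_{(1/2)}$. If $1/2<s<1$, then
\[
|V_j|\le C\|V\|_{(s)},\qquad|V_{j+1}-V_j|\le CN^{1/2-s}\|V\|_{(s)}.
\]

{\bf(iii)} If $1/2<s<1$ and $V_j=0$ for $j\le0$, then
\[
\|RV\|_{(s)}\le C\big(\|V\|_{(s)}+N^{s-1/2}|V_N|\big).
\]

{\bf(iv)} If $-1/2<s<1$ and $v=\sum_mx_m\otimes\mathbf s_m\in\mathbb R^{JN}$, then $\|v\|_{(s)}^2\asymp N^{-1}\sum_mm^{2s}|x_m|^2$.
\end{lemma}
\begin{proof}
(i) There is a rapidly decreasing function $\tilde\chi$ such that
\begin{equation}\label{eq:mod}
\widehat{\chi V}(\phi)=\int_{\mathbb R}\tilde\chi(y)\,\hat V\Big(\phi+\frac y{N+1}\Big)dy.
\end{equation}
The frequency shift in the integrand has norm at most $(1+|y|)^{|s|}$, which proves the first claim. For $s\ge0$, the second follows from Lemma \ref{lem:tools}(iii), since $\wt\phi^{2s}\asymp1+N^{2s}|\phi|^{2s}$ on $[-\pi,\pi]$. For $s<0$ it follows by duality.

(ii) Apply the Cauchy--Schwarz inequality to the Fourier inversion formula. Use $N\int\wt\phi^{-1}\le C\log N$, $N\int\wt\phi^{-2s}\le C$ and $N\int\phi^2\wt\phi^{-2s}\le CN^{1-2s}$.

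(iii) With $(\nabla V)_j=V_j-V_{j-1}$, we have $\|V\|_{(s)}\asymp\|V\|_{(s-1)}+N\|\nabla V\|_{(s-1)}$. The sequence $\nabla RV-R\nabla V$ has the single entry $-V_N$, at $j=N+1$. Its $(s-1)$-norm is at most $CN^{s-3/2}|V_N|$. Now apply (i) with the exponent $s-1$.

(iv) Choose $\chi=1$ on $[0,1]$, so that $v=\chi v$. By summation by parts, the Fourier series of $(\chi(j/(N+1)))_j$ is bounded by $CN\wt\phi^{-4}$. Since $x_m=\sqrt{2/(N+1)}\,\im\hat v(\phi_m)$, the Cauchy--Schwarz inequality gives
\[
|x_m|^2\le C\int_{-\pi}^\pi\wt{\phi_m-\phi}^{-4}|\hat v(\phi)|^2d\phi.
\]
Multiply by $m^{2s}\le C\wt\phi^{2s}\wt{\phi_m-\phi}^2$ and use $\sum_m\wt{\phi_m-\phi}^{-2}\le C$. This proves
\begin{equation}\label{eq:MZ}
N^{-1}\sum_mm^{2s}|x_m|^2\le C\|v\|_{(s)}^2.
\end{equation}
For $s\ge0$, the reverse inequality follows from Lemma \ref{lem:tools}(ii). There we let $E$ be extension by zero, $X$ the convolution with symbol $1+N^2\xi^2\asymp\wt\phi^2$, and $\psi(x)=x^s$. The matrix $E^*XE=I+N^2L$ has eigenvalues comparable to $m^2$. For $s<0$, write $\|v\|_{(s)}=\sup_VN^{-1}v^\top RV/\|V\|_{(-s)}$, and apply \eqref{eq:MZ} and (i) to $RV$ with the exponent $-s$.
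\end{proof}

Let $\mathcal F$ be the convolution on $\mathbb Z$ with symbol $G+\kappa g(\phi)I$. By Lemma \ref{lem:symbol}, this symbol has norm at most $C\wt\phi^\alpha$ and Hermitian part at least $c\wt\phi^\alpha I$. Therefore, for all real $s$,
\begin{equation}\label{eq:F}
\|\mathcal FV\|_{(s-\alpha)}\asymp\|V\|_{(s)},\qquad v^\top\HH(A)v\asymp N\|v\|_{(\alpha/2)}^2.
\end{equation}
The symbol and its inverse extend to bounded analytic functions in the unit disc, so $\mathcal F$ and $\mathcal F^{-1}$ are lower triangular. Thus, if $V_j=0$ for $j\le0$ and $r\in\mathbb R^{JN}$,
\begin{equation}\label{eq:causal}
ARV=R\mathcal FV,\qquad A^{-1}r=R\mathcal F^{-1}r.
\end{equation}

The next lemma is used with $s>1/2$. In that range the norm of $v$ detects the jump from $v_N$ to $v_{N+1}=0$.

\begin{lemma}\label{lem:reg}
If $P$ is admissible and $\alpha/2\le s<(1+\alpha)/2$, then $\|Pv\|_{(s-\alpha)}\asymp\|v\|_{(s)}$.
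\end{lemma}
\begin{proof}
Note that $|s-\alpha|<1/2$. In the case \eqref{eq:adm}, Lemma \ref{lem:sob}(iv) and \eqref{eq:F} show that the eigenvalues of $P_m$ are comparable to $m^\alpha$. A second use of Lemma \ref{lem:sob}(iv) gives the claim.

Let $P=\hat P$. After diagonalizing $\HH(G)$, we may assume that $J=1$ and $P=T_N[h]$, where $h=\lambda+\kappa\re g\asymp\wt\phi^\alpha$. The upper bound for $Pv$ follows from Lemma \ref{lem:sob}(i). For the lower bound we use Wiener--Hopf factorization. Write $h=|h_+|^2$, with $h_+$ and $1/h_+$ bounded and analytic in the disc, and let $\mathcal C$ be the convolution with symbol $h$.

Suppose that $V_j=0$ for $j\le0$ and that $W_j=(\mathcal CV)_j$ for $j\ge1$. Then $h_+\hat V$ is the projection of $\hat W/\overline{h_+}$ onto the positive frequencies. Lemma \ref{lem:sob}(i), with the exponent $s-\alpha/2\in[0,1/2)$, gives
\begin{equation}\label{eq:half}
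\|V\|_{(s)}\le C\|W\|_{(s-\alpha)}.
\end{equation}
Choose $\chi$ with $\chi(t)+\chi(1-t)=1$ on $[0,1]$ and $\chi(t)=0$ for $t\ge1$. Then \eqref{eq:half} applies to
\[
V=\chi v,\qquad W=\chi Pv+(\mathcal C\chi-\chi\mathcal C)v.
\]
The commutator is bounded in every one of our norms. This follows from \eqref{eq:mod} and
\[
\Big|h\Big(\phi+\frac y{N+1}\Big)-h(\phi)\Big|\le\kappa\sum_{l\ge1}|b_l|\min\Big\{2,\frac{l|y|}N\Big\}\le C|y|^\alpha.
\]
Apply the same argument to $Yv$, and use $v=\chi v+Y\chi Yv$. We obtain
\[
\|v\|_{(s)}\le C\big(\|Pv\|_{(s-\alpha)}+\|v\|_{(s-\alpha)}\big).
\]
For every $\vartheta>0$, comparing the weights gives $\|v\|_{(s-\alpha)}\le\vartheta\|v\|_{(s)}+C_\vartheta\|v\|_{(\alpha/2)}$. By \eqref{eq:F} and the Cauchy--Schwarz inequality, $\|v\|_{(\alpha/2)}\le C\|Pv\|_{(-\alpha/2)}\le C\|Pv\|_{(s-\alpha)}$. A small $\vartheta$ gives the claim.
\end{proof}

We now put
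\[
K=P^{-1}A,\qquad M=AP^{-1},\qquad[r]_s=\|r\|_{(s-\alpha)},\qquad\ell(r)=(A^{-1}r)_N,
\]
and fix $\sigma=\frac12+\frac\alpha6$ and $\sigma'=\frac12+\frac\alpha3$. By \eqref{eq:F}, \eqref{eq:causal} and Lemmas \ref{lem:sob}(i) and \ref{lem:reg},
\begin{equation}\label{eq:a}
[Mr]_s\le C[r]_s\qquad(\alpha/2\le s<(1+\alpha)/2).
\end{equation}
Three more estimates will be needed:
\begin{align}
\|A^{-1}r\|_\infty&\le C[r]_s\qquad(1/2<s<1),\label{eq:b}\\
|\ell(Mr)|=|(P^{-1}r)_N|&\le CN^{-\alpha/3}[r]_{\sigma'},\label{eq:c}\\
[r]_\sigma&\le C\big([Mr]_\sigma+N^{\alpha/6}|\ell(Mr)|\big).\label{eq:d}
\end{align}
Estimate \eqref{eq:b} is Lemma \ref{lem:sob}(ii) for $\mathcal F^{-1}r$. Estimate \eqref{eq:c} follows from Lemmas \ref{lem:sob}(ii) and \ref{lem:reg}, because $(P^{-1}r)_{N+1}=0$. Estimate \eqref{eq:d} follows from Lemmas \ref{lem:sob}(iii) and \ref{lem:reg}, because $P^{-1}r=R\mathcal F^{-1}Mr$.

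For a real polynomial $q$ of degree at most $k$, where $k\ge1$, let $|q|$ be the largest modulus of its coefficients. Since $q(K)P^{-1}=P^{-1}q(M)$, estimates \eqref{eq:a} and \eqref{eq:c} give
\begin{equation}\label{eq:e}
|(q(K)P^{-1}r)_N|\le C^kN^{-\alpha/3}|q|\,[r]_{\sigma'}.
\end{equation}
A Krylov method might try to overcome the factor $N^{-\alpha/3}$ by using large coefficients that cancel elsewhere. The following inverse inequality rules this out.

\begin{proposition}\label{prop:inv}
Let $P$ be admissible and let Assumption \ref{as:data} hold. If $1\le k\le c\log N$ and $\deg q\le k$, then
\[
|q|\le C^k\|q(K)P^{-1}\ff\|_{(0)}.
\]
\end{proposition}
\begin{proof}
Summation by parts gives $|\hat\ff(\phi)|\le CN/\wt\phi$. Hence $\|\ff\|_{(s)}\le C$ for each $s<1/2$, and in particular $[\ff]_\sigma\le[\ff]_{\sigma'}\le C$.

Let $q=\sum_{j=0}^kq_jz^j$ and $v=q(K)P^{-1}\ff$. Define the vectors of Horner's scheme by
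\[
y_{k+1}=0,\qquad y_j=q_j\ff+My_{j+1}\quad(0\le j\le k),
\]
so that $y_0=Pv$. By \eqref{eq:a}, $[y_j]_{\sigma'}\le C^k|q|$ for all $j$. By \eqref{eq:c},
\[
N^{\alpha/6}|\ell(My_{j+1})|\le\Delta,\qquad\Delta:=C^kN^{-\alpha/6}|q|.
\]
We now recover the coefficients one at a time. Apply $\ell$ to the recurrence. Since $|\ell(\ff)|\ge\delta$, estimate \eqref{eq:b} gives
\[
|q_j|\le C([y_j]_\sigma+\Delta).
\]
Then \eqref{eq:d}, with $My_{j+1}=y_j-q_j\ff$, gives
\[
[y_{j+1}]_\sigma\le C([y_j]_\sigma+|q_j|+\Delta)\le C([y_j]_\sigma+\Delta).
\]
By induction, $|q|\le C^k[y_0]_\sigma+C^kN^{-\alpha/6}|q|$. If $c$ is small, the last term is at most $|q|/2$. Lemma \ref{lem:reg} therefore yields $|q|\le C^k\|v\|_{(\sigma)}$ and $\|v\|_{(\sigma')}\le C^k|q|$. With $\vartheta=1-\sigma/\sigma'$, H\"older's inequality gives
\[
|q|\le C^k\|v\|_{(0)}^{\vartheta}\|v\|_{(\sigma')}^{1-\vartheta}\le C^k\|v\|_{(0)}^\vartheta|q|^{1-\vartheta},
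\]
and the claim follows.
\end{proof}

The $k$-th approximations to $u$ produced by left, right and two-sided preconditioned GMRES all lie in
\[
\mathcal K_k=\operatorname{span}\{P^{-1}\ff,\,KP^{-1}\ff,\dots,K^{k-1}P^{-1}\ff\}.
\]

\begin{theorem}\label{thm:final}
Let $\alpha\in(0,1)$, let $P$ be admissible, and let Assumption \ref{as:data} hold. There is $c>0$ such that the following hold for $1\le k\le c\log N$.

{\bf(i)} Every $v\in\mathcal K_k$ satisfies $|v_N|\le N^{-\alpha/4}\|v\|_{(0)}$ and $\|u-v\|_\infty\ge\delta/2$.

{\bf(ii)} If $\alpha>1/2$, then every $v\in\mathcal K_k$ satisfies $\|\ff-Av\|\ge c\|\ff\|$.

{\bf(iii)} The $k$-th approximation $v$ of left, right or two-sided preconditioned GMRES satisfies $|v_N|\le N^{-\alpha/4}$.
\end{theorem}
\begin{proof}
Write $v=q(K)P^{-1}\ff$ with $\deg q<k$. By decreasing $c$, we can make $C^k$ smaller than any fixed positive power of $N$. We can also make $N\ge e^{1/c}$ as large as needed.

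(i) The first inequality follows from \eqref{eq:e} and Proposition \ref{prop:inv}. By \eqref{eq:b}, $\|u\|_\infty\le C$. If $\|u-v\|_\infty<\delta/2$, then $\|v\|_{(0)}\le\|v\|_\infty\le C$, and so $|v_N|\le\delta/2$. This contradicts $|u_N|\ge\delta$.

(ii) By (i) and \eqref{eq:b} with $s=\alpha$, we have $\delta/2\le C\|\ff-Av\|_{(0)}$. Also $\|\ff\|_{(0)}\le C$.

(iii) By \eqref{eq:e} it suffices to show that $|q|\le C^k$. GMRES does not increase the residual norm that it minimizes. For right preconditioning this gives $\|Av\|\le2\|\ff\|$. For two-sided preconditioning it gives $\|\hat ZP^{1/2}v\|\le2\|P^{-1/2}\ff\|$. The matrices $A^{-1}$, $P^{-1}$ and $\hat Z^{-1}$ are uniformly bounded. So $\|v\|_{(0)}\le C$ in both cases, and Proposition \ref{prop:inv} applies. For left preconditioning, $\|Kv\|_{(0)}\le2\|P^{-1}\ff\|_{(0)}\le C$, and we apply the proposition to $zq(z)$.
\end{proof}

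The order $\log N$ is exact. Indeed, \eqref{eq:F} gives $\cond(P)\le CN^\alpha$. By Lemma \ref{lem:gmres}(ii), right preconditioned GMRES thus achieves $\|u-v\|_\infty\le C\|\ff-Av\|\le CN^{(1+\alpha)/2}\rho_0^k$. The usual stopping test, however, does not notice the delay.

\begin{corollary}\label{cor:stop}
Under the hypotheses of Theorem \ref{thm:final}, stop left preconditioned GMRES as soon as $\|r_k\|/\|r_0\|$ falls below a fixed tolerance in $(0,1)$. As $N\to\infty$, the number of steps stays bounded and the returned final state tends to zero, although $|u_N|\ge\delta$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:gmres}(ii) gives $\|r_k\|\le\|P^{-1}\|\rho_0^k\|\ff\|\le C\rho_0^k\sqrt N$. For large $N$, Proposition \ref{prop:inv} with $q=1$ gives $\|r_0\|=\|P^{-1}\ff\|\ge c\sqrt N$. So the number of steps is bounded, and Theorem \ref{thm:final}(iii) applies.
\end{proof}

\subsection{Convergence analysis for $\alpha\ge1/2$}

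\begin{theorem}\label{thm:large}
Let $1/2\le\alpha<1$, let $P$ be admissible, and let $Z$ be $P^{-1}A$ or $AP^{-1}$. For all $N\ge2$ and $k\ge1$,
\[
1-\frac{Ck}{\log N}\le\Psi_k(Z)\le CN^{\alpha/2}\rho_0^k.
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem:gmres}(ii). For the lower bound we may take $Z=M$, by \eqref{eq:flip}. We claim that, for some $c_1\in(0,1)$,
\begin{equation}\label{eq:plateau}
\Psi_k(M)\ge c_1\qquad(1\le k\le c\log N).
\end{equation}
Given this, let $k\le c\log N$ and $m=\lfloor c\log N/k\rfloor$. Lemma \ref{lem:gmres}(i) gives $\Psi_k^m\ge\Psi_{km}\ge c_1$, so $\Psi_k\ge c_1^{1/m}\ge1-Ck/\log N$. For larger $k$ the bound is trivial once $C\ge1/c$.

For $\alpha>1/2$, claim \eqref{eq:plateau} is Theorem \ref{thm:final}(ii) with the data \eqref{eq:example}. Let $\alpha=1/2$, so that $\sigma'=2/3$. We construct a right-hand side of small norm whose solution has a large final value. With $x$ and $\ff$ from \eqref{eq:example}, define a real sequence $V$ by
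\[
\hat V(\phi)=\frac{4\pi N}{\log N}\,\frac{e^{\ii N\phi}}{\wt\phi}\,x\quad\text{if }N^{1/4}\le\wt\phi\le N^{1/2},
\]
and $\hat V(\phi)=0$ otherwise. Then
\[
V_N=x,\qquad\|V\|_{(s)}^2=\frac{16\pi}{\log^2N}\int_{N^{1/4}}^{N^{1/2}}y^{2s-2}dy.
\]
Take $\chi\in C_c^\infty((0,2))$ with $\chi=1$ on $[1/2,1]$, and put $\ff'=AR\chi V$. Then $\ell(\ff')=x$. By \eqref{eq:F}, \eqref{eq:causal} and Lemma \ref{lem:sob}(i),
\[
[\ff']_{1/4}\le CN^{-1/16},\qquad[\ff']_{1/2}\le\frac C{\sqrt{\log N}},\qquad[\ff']_{2/3}\le CN^{1/12}.
\]
Hence $r=\ff'+\ff/\sqrt{\log N}$ satisfies
\[
|\ell(r)|\ge1,\qquad\|r\|_{(0)}\le\frac C{\sqrt{\log N}},\qquad[r]_{2/3}\le CN^{1/12}.
\]

Let $v=q(K)P^{-1}r$ be the $k$-th approximation of right preconditioned GMRES for the right-hand side $r$. As before, $\|v\|_{(0)}\le C$. Apply Proposition \ref{prop:inv} to the contribution of $\ff$. Apply \eqref{eq:a} and Lemma \ref{lem:reg}, with $s=1/4$, to that of $\ff'$. This gives
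\[
\|v\|_{(0)}\ge\Big(\frac{C^{-k}}{\sqrt{\log N}}-C^kN^{-1/16}\Big)|q|.
\]
If $c$ is small, it follows that $|q|\le C^k\sqrt{\log N}$. Then \eqref{eq:e} gives $|v_N|\le C^kN^{-1/12}\sqrt{\log N}\le1/2$. By \eqref{eq:F}, \eqref{eq:causal} and the first inequality in Lemma \ref{lem:sob}(ii),
\[
\tfrac12\le|\ell(r-Av)|\le C\sqrt{\log N}\,\|r-Av\|_{(0)}\le C\,\frac{\|r-Av\|}{\|r\|}.
\]
This proves \eqref{eq:plateau}.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $P\in\{\hat P,P_\tau\}$, and fix the spatial grid and a tolerance in $(0,1)$. As $N\to\infty$, the worst-case number of steps of left or right preconditioned GMRES is
\[
O(1)\quad\text{if }0<\alpha<\tfrac12,\qquad\Theta(\log N)\quad\text{if }\tfrac12\le\alpha<1.
\]
These bounds are uniform in the spatial grid if $G=\tilde P$ and $\lambda_{\min}(G)$ lies between two positive constants, as for the constant Laplacian.
\end{corollary}
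\begin{proof}
By Theorems \ref{thm:small} and \ref{thm:large}, only the uniformity for $\alpha\ge1/2$ needs proof. Diagonalizing $G$ splits the problem into blocks with $J=1$. The block of $\lambda_{\min}(G)$ gives a uniform lower bound. Every block of $P$ has condition number at most $CN^\alpha$. So the polynomial $(1-\omega z)^k$ gives the upper bound $CN^{\alpha/2}\rho_0^k$ on all blocks at once.
\end{proof}

\begin{remark}
The lower bounds are asymptotic. We have not evaluated their constants, and we report no numerical experiments. They do not contradict the tables of \cite{HHCL}, where $N\le256$ and the tolerance is $10^{-8}$. They also do not apply to preconditioners that keep the triangular temporal matrix, such as that of \cite{LDH}.
\end{remark}

\section{Conclusions}\label{sec:con}

Optimality of the symmetric part as a two-sided preconditioner does not pass to one-sided GMRES. For one-level sectorial generating functions, the best general bound on the iteration count is $o(n)$. For the all-at-once L1 systems on a fixed spatial grid, both preconditioners of \cite{HHCL} have a bounded worst-case count exactly when $\alpha<1/2$. For every order, and for data satisfying Assumption \ref{as:data}, accuracy in the maximum norm takes $\Theta(\log N)$ steps. No other spectrally equivalent Tau preconditioner avoids this delay.

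Two questions remain open. One is the best constant in front of $\log N$. The other is the dependence of the one-sided count on the spatial mesh when $\tilde P\ne G$, as for the Riesz and Riemann--Liouville operators.

\end{document}
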